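\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prov}{\mathsf{prov}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ex}[1]{\mathsf{#1}}
\newcommand{\DLLite}{\textit{DL-Lite}$_{\mathcal R}$}

\title{Deciding Equivalence of Infinite Provenance\\ for Proper Guarded and Regular Datalog Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
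\maketitle

\begin{abstract}
When axioms or queries are recursive, the provenance of an answer can be an infinite power series. An optimizer that tracks provenance has to preserve this series on every database. We show that such equivalence is decidable for Datalog programs with annotated rules whose recursion is frontier-guarded or a binary transitive closure. The programs must be proper, which essentially excludes cycles of unannotated copying rules. Provenance counts derivations, and no idempotency is assumed. The result covers proper monadic and frontier-guarded Datalog, regular queries, and ontology-based data access in \DLLite{} with query variables ranging over named individuals. Two such programs are equivalent exactly when they agree on one explicit test database, which gives a \textsc{3ExpSpace} upper bound. The proof rests on a stabilization theorem for nonlinear systems that pass messages in both directions along a tree. In contrast, if only the set of monomials is recorded, then equivalence is undecidable already for linear monadic programs with annotated rules.
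\end{abstract}

\section{Introduction}

In ontology-based data access (OBDA), a query is translated through an ontology and a set of mappings into a query over the data sources. These translations are large, and systems depend on replacing them with simpler equivalent ones. Semiring provenance~\cite{GKT07} attaches to each answer an expression that records how the answer was derived. Once provenance is tracked, a replacement is correct only if it preserves this expression.

Calvanese, Lanti, Ozaki, Pe\~naloza and Xiao~\cite{CLOPX19} brought provenance to OBDA by annotating axioms and mappings as well as tuples. They met two obstacles. First, cyclic axioms make provenance infinite. They restore finiteness through idempotency, note that this excludes numerical applications, and ask for a finite treatment of the infinite expressions. Second, their implementation has to switch off optimizations that discard derivations, and many benchmark queries then time out. They call for optimization techniques that respect provenance.

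If provenance counts derivations, then on a single database it is finitely represented by a system of polynomial equations~\cite{GKT07}. An optimizer needs more. It must know whether two recursive programs produce the same series on \emph{every} database. This is the problem that we study.

\begin{example}\label{ex:intro}
Let $\ex{Farm}$, $\ex{Shop}$ and $\ex{supplies}$ be source relations, and consider the inclusions
\[
\ex{Farm}\sqsubseteq\ex{Down},\qquad
\exists\,\ex{supplies}^-.\ex{Down}\sqsubseteq\ex{Down},\qquad
\ex{Shop}\sqsubseteq\ex{Up},\qquad
\exists\,\ex{supplies}.\ex{Up}\sqsubseteq\ex{Up},
\]
where the two recursive ones are annotated with $t$. Annotate the facts $\ex{Farm}(a)$, $\ex{supplies}(a,b)$, $\ex{supplies}(b,a)$ and $\ex{Shop}(b)$ with $p,q,r$ and $u$. The query $\exists x.(\ex{Down}(x)\wedge\ex{Shop}(x))$ then has provenance $pqtu\sum_{i\ge0}(t^2qr)^i$.

The query $\exists x.(\ex{Farm}(x)\wedge\ex{Up}(x))$ follows supply chains in the opposite direction. It has the same provenance on every database, so it is a correct replacement. The query $\exists x.(\ex{Down}(x)\wedge\ex{Up}(x))$ has the same answers and even the same monomials. It is not a correct replacement, because it counts a chain of length $l$ exactly $l+1$ times.
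\end{example}

We consider Datalog programs with annotated rules and a transitive closure operator for binary predicates. A program is \emph{guarded regular} if every other recursive cycle passes through a frontier-guarded predicate. The two forms of recursion may be nested and mixed. A syntactic condition, \emph{properness}, keeps all coefficients finite. We prove the following.
\begin{enumerate}
\item[(i)] Provenance equivalence of proper guarded regular programs is decidable in \textsc{3ExpSpace}, and in \textsc{2ExpSpace} in the frontier-guarded case (Theorem~\ref{thm:main}). The same procedure decides whether two such programs agree in all commutative $\omega$-continuous semirings, or for all non-negative real weights (Proposition~\ref{prop:char}).
\item[(ii)] This covers OBDA specifications in \DLLite{} when query variables range over named individuals, as in the implementation of~\cite{CLOPX19}. It also covers ontologies like that of Example~\ref{ex:intro} (Corollary~\ref{cor:obda}).
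\item[(iii)] The problem becomes undecidable if coefficients are forgotten, if properness is dropped, or if equality is replaced by coefficientwise containment (Theorem~\ref{thm:undec}).
\end{enumerate}

Equivalence under bag and provenance semantics is well studied for conjunctive queries and their unions~\cite{CV93,Green11,KRS14}, recently also with negation~\cite{BNPPT26}. Under set semantics, equivalence is undecidable for Datalog~\cite{Shmueli93}. It is decidable for monadic Datalog~\cite{CGKV88}, frontier-guarded Datalog~\cite{BCO12,BKR14} and regular queries~\cite{RRV17}. To our knowledge, no decision procedure for provenance equivalence over power series was known for any of these three languages.

\section{Basic Definitions}\label{sec:prelim}

We fix a countably infinite set of commuting indeterminates, called \emph{tokens}. A \emph{monomial} is a finite product of tokens, possibly the empty product $1$. A \emph{series} is a formal sum of monomials with coefficients.

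\paragraph{Annotated Programs.}
A \emph{schema} $\Sch$ is a finite set of \emph{source predicates}. A \emph{data instance} $\D$ is a finite set of pairs $(R(\vec a),v)$, where $R\in\Sch$, $\vec a$ is a tuple of individual names, and $v$ is a token. A fact may occur with several tokens.

A \emph{rule} is a pair $(P(\vec x)\leftarrow A_1,\dots,A_l,\ p)$, where $P\notin\Sch$, $l\geq0$, and the \emph{label} $p$ is a monomial. Each $A_i$ is an atom $Q(\vec y)$ or, for a binary predicate $Q$, a \emph{closure atom} $Q^+(y,y')$. Arguments are variables or individual names, and every head variable occurs in the body. A \emph{program} $\Pi$ is a finite multiset of rules, together with a non-source \emph{goal} predicate. Closure atoms are interpreted by the \emph{built-in rules}
\[
Q^+(x,y)\leftarrow Q(x,y),\qquad Q^+(x,y)\leftarrow Q(x,z),Q^+(z,y),
\]
which have label $1$ and are not counted among the rules of $\Pi$. If all labels are $1$, then we are in the usual setting, where only tuples are annotated.

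A \emph{derivation} of a source fact over $\D$ is a pair in $\D$ with that fact. A derivation of any other fact consists of a rule or built-in rule, an assignment of names to its variables that turns the head into the fact, and one derivation for each instantiated body atom. Its monomial is the product of all labels and tokens in it, with repetitions. Following~\cite{GKT07}, the \emph{provenance} of a fact is the sum of the monomials of all its derivations. We write $\prov_\Pi(\D,\vec a)$ for the provenance of the goal fact with arguments $\vec a$.

Coefficients therefore count derivations. They differ from the multiplicities in the model-theoretic semantics of~\cite{CLOPX19}, which are lower bounds on the number of matches in all models. See~\cite{BBPT22,BOP26} for comparisons of the two approaches.

\paragraph{Classes of Programs.}
The \emph{dependency graph} of $\Pi$ has an edge from $P$ to $Q$ for each rule for $P$ with $Q$ or $Q^+$ in its body.

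\begin{definition}
A rule is \emph{silent} if it has label $1$ and exactly one body atom. A program is \emph{proper} if the edges of its silent rules form no cycle and no rule with label $1$ has an empty body.

The \emph{guarded} predicates form the largest set of non-source predicates with the following property. Every rule for one of them either has at most one head variable, or has a body atom $Q(\vec y)$ that contains all head variables, where $Q$ is a source predicate or is guarded. Closure atoms cannot serve for this purpose.

A program is \emph{guarded regular} if every cycle of its dependency graph contains a guarded predicate. It is \emph{frontier-guarded} if it has no closure atoms and every non-source predicate in a rule body is guarded.
\end{definition}

A program is automatically proper if all its labels differ from $1$, as they do in~\cite{CLOPX19}. Monadic Datalog programs are frontier-guarded, even with a goal of higher arity. Programs with an acyclic dependency graph and non-empty rule bodies are called \emph{regular queries}, after~\cite{RRV17}. They are proper and guarded regular. They include unions of conjunctive queries whose atoms are path expressions built with union, concatenation, inverse and~$^+$.

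A program is \emph{normal} if it satisfies three conditions.
\begin{itemize}
\item Every label differs from $1$.
\item A source predicate $R$ occurs only in a rule $R'(\vec x)\leftarrow R(\vec x)$ with distinct variables $\vec x$, and this is the only rule for $R'$.
\item Closure is applied only to predicates $Q_0$ whose only rule has the form $Q_0(x,y)\leftarrow Q(x,y)$ with $Q\notin\Sch$.
\end{itemize}

\begin{lemma}\label{lem:normal}
Let $\Pi_1,\Pi_2$ be proper programs and $\tau$ a fresh token. One can compute in polynomial time a number $N$ and normal programs $\Pi_1',\Pi_2'$ such that $\prov_{\Pi_i'}(\D,\vec a)$ always arises from $\prov_{\Pi_i}(\D,\vec a)$ by replacing each token $v$ with $\tau^Nv$. The construction preserves being guarded regular. Moreover, the provenance of a proper program has finite coefficients and converges near~$0$.
\end{lemma}

\paragraph{Reasoning Problem.}
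Two programs over $\Sch$ with goals of the same arity are \emph{provenance equivalent} if $\prov_{\Pi_1}(\D,\vec a)=\prov_{\Pi_2}(\D,\vec a)$ for all $\D$ and $\vec a$.

An \emph{expansion} of a program is a conjunctive query obtained by unfolding the goal until only source atoms remain, together with the product of the labels used. Repeated atoms are kept.

\begin{proposition}\label{prop:char}
For two proper programs, the following are equivalent.
\begin{enumerate}
\item[(a)] They are provenance equivalent.
\item[(b)] Every expansion, up to isomorphism, is produced by the same number of unfoldings in both.
\item[(c)] They agree on all data instances under all valuations of the tokens in all commutative $\omega$-continuous semirings.
\item[(d)] They agree on all data instances under all valuations of the tokens in $([0,\infty],+,\times)$.
\end{enumerate}
\end{proposition}

Condition~(b) extends the isomorphism criterion for non-recursive queries~\cite{CV93,Green11}. It does not give a decision procedure, since there are infinitely many expansions, and isomorphic expansions can come from unrelated unfoldings.

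\section{Deciding Provenance Equivalence}\label{sec:main}

The argument has three parts. We first show that inequivalent programs differ on a generic tree-like instance. We then evaluate guarded regular programs on such instances by passing messages of bounded dimension along the tree. Finally, we show that an identity between the results holds on all trees once it holds on a tree of bounded radius.

\paragraph{Part 1: Test Instances.}
Fix two programs over $\Sch$, and let $C$ be the set of names in them. Let $K\ge3$ bound all arities and the number of variables in each rule. Put $\Gamma=\{1,\dots,K+2\}$, and call its members \emph{colours}. Let $\TT$ be the infinite tree in which every node has exactly one incident edge of each colour. We write $uc$ for the neighbour of $u$ along colour $c$. Fix a node $o$, and let $B_h$ be the ball of radius $h$ around $o$.

The \emph{positions} are the members of $C\cup\{1,\dots,K\}$. For each node $u$ and position $i$ we introduce an element $[u,i]$, and we identify $[u,i]$ with $[uc,i]$ whenever $c\ne i$. For $a\in C$, the element $[u,a]$ is the name $a$. All other elements are fresh names. Let $\Delta$ be the set of elements, and let $\beta(u)=\{[u,i]\mid i\text{ a position}\}$ be the \emph{bag} of $u$. Thus an edge of colour $c\le K$ replaces the element at position $c$, and the two remaining colours leave the bag unchanged.

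For a finite subtree $T$ of $\TT$, the \emph{test instance} $\D_T$ consists of all pairs
\[
\bigl(R([u,i_1],\dots,[u,i_r]),\ \xi_{u,R,\vec\imath}\bigr),
\]
where $u\in T$, $R\in\Sch$ has arity $r$, and $\vec\imath=(i_1,\dots,i_r)$ is a tuple of positions. The tokens $\xi_{u,R,\vec\imath}$ are fresh and distinct. We write $\xi_u$ for the tuple of tokens of $u$, and $t$ for the tuple of tokens that occur in labels.

\begin{lemma}\label{lem:tree}
If two proper programs are not provenance equivalent, then their provenance differs on $\D_{B_h}$, for some $h$, at some tuple over $\beta(o)$.
\end{lemma}

\paragraph{Part 2: Local Systems.}
Give each node $u$ a vector $\sigma_u$ of unknowns, its \emph{state}. For each colour $c$, give it also a vector $\mu_{u,c}$ of $n$ unknowns, the \emph{message} that $u$ receives from $uc$. On a finite subtree $T$, we impose for all $u\in T$ and $c\in\Gamma$ the equations
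\begin{align}
\sigma_u&=F_0\bigl(t,\xi_u,\sigma_u,(\mu_{u,d})_{d\in\Gamma}\bigr),\label{eq:state}\\
\mu_{u,c}&=
\begin{cases}
F_c\bigl(t,\xi_v,\sigma_v,(\mu_{v,d})_{d\ne c}\bigr)&\text{if }v=uc\in T,\\
0&\text{otherwise.}
\end{cases}\label{eq:message}
\end{align}
Here $F_0$ and the $F_c$ are vectors of power series that converge near $0$ and do not depend on $u$ or $T$. We require that $F_0$ vanishes identically at $t=0$ and that $F_c(0)=0$.

At the origin, the Jacobian of the right-hand sides with respect to the unknowns is nilpotent. Indeed, its rows for states are zero, and a message depends only on a state and on messages from strictly smaller parts of $T$. By the implicit function theorem, the equations have exactly one solution in power series without constant terms, and this solution converges near $0$. We call it \emph{the solution on $T$}.

\begin{definition}\label{def:local}
Such a family $F_0,(F_c)_{c\in\Gamma}$ is a \emph{local system of width $n$} if it has the following \emph{padding property}. Whenever $T\subseteq T'$, the solution on $T$ is obtained from the solution on $T'$ by setting $\xi_v=0$ for all $v\in T'\setminus T$.
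\end{definition}

A state may depend on all incoming messages. Information can therefore cross an edge back and forth without bound, and it is combined nonlinearly.

\begin{lemma}\label{lem:local}
Let $\Pi$ be a normal guarded regular program of size $s$, and let $K$ be polynomial in $s$. There is a local system of width $2^{2^{\poly(s)}}$ in which, on every finite subtree $T\ni o$, fixed coordinates of $\sigma_o$ give the provenance over $\D_T$ of all facts $P(\vec a)$ with $P\notin\Sch$ and $\vec a$ over $\beta(o)$. The width is $2^{\poly(s)}$ if $\Pi$ is obtained from frontier-guarded programs by Lemma~\ref{lem:normal}.
\end{lemma}

The reason is that guarded facts lie within bags, while joins, projections and closures keep the rank of a relation across an edge of the tree bounded.

\paragraph{Part 3: Stabilization.}
Fix a local system of width $n$. A \emph{weighting} of $T$ assigns complex numbers to $t$ and to all $\xi_u$ with $u\in T$. We only use weightings small enough for the solution to converge. The \emph{interface} at an edge $e=\{u,uc\}$ of $T$ is the analytic map
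\[
\Phi_{T,e}\colon\ \text{weighting}\ \longmapsto\ (t,\ \mu_{u,c},\ \mu_{uc,c}).
\]
Let $\rk(T,e)$ be the generic, that is, maximal, rank of its Jacobian. It lies between $|t|$ and $|t|+2n$. By padding, it cannot decrease when $T$ grows.

If an extension of $T$ behind $e$ does not increase this rank, then its effect can be absorbed by adjusting the old weights behind $e$. The next lemma shows that several extensions can be absorbed together, although they influence one another.

\begin{lemma}\label{lem:absorb}
Let $T\subseteq T'$ be finite subtrees. For $1\le i\le r$, let $e_i$ be an edge of $T$ and let $H_i$ be one of the two components of $\TT-e_i$. Assume that the $H_i$ are pairwise disjoint and cover $T'\setminus T$. Put $T_i=T\cup(T'\cap H_i)$, and assume that $\rk(T_i,e_i)=\rk(T,e_i)$ for all $i$.

Then there is an analytic map $\rho$ from a non-empty open set of small weightings of $T'$ to small weightings of $T$ that preserves the interface at every $e_i$ and the state of every node outside $\bigcup_iH_i$.
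\end{lemma}

We apply the lemma alternately around a node and around an edge. This shows that, once the ranks stop growing for one step, they never grow again.

\begin{theorem}\label{thm:stable}
Consider a local system of width $n$ with colour set $\Gamma$, and let $h\ge 2n|\Gamma|+1$. If a linear form in $\sigma_o$ is the zero series in the solution on $B_h$, then it is the zero series in the solution on every finite subtree that contains $o$.
\end{theorem}

The three parts together give the main result.

\begin{theorem}\label{thm:main}
Given proper guarded regular programs $\Pi_1,\Pi_2$ of total size $s$, one can compute a number $h\le2^{2^{\poly(s)}}$ such that $\Pi_1$ and $\Pi_2$ are provenance equivalent if and only if
\[
\prov_{\Pi_1}(\D_{B_h},\vec a)=\prov_{\Pi_2}(\D_{B_h},\vec a)\quad\text{for all tuples $\vec a$ over }\beta(o).
\]
Provenance equivalence of such programs is decidable in \textsc{3ExpSpace}. For proper frontier-guarded programs, one can take $h\le2^{\poly(s)}$, and the problem is in \textsc{2ExpSpace}.
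\end{theorem}

The test instance depends only on the schema, the names in the programs, and their size.

\section{Provenance-Preserving Optimization in OBDA}\label{sec:obda}

Consider an OBDA specification whose GAV mappings and positive inclusions carry labels different from $1$, together with a regular query over the concept and role names. We let query variables range over named individuals. This is the regime implemented in~\cite{CLOPX19}. The derivations of an answer are given by the following \emph{associated program}, where $R^-(x,y)$ stands for $R(y,x)$.

The mappings and the query are already rules. A role inclusion $S\sqsubseteq S'$ gives the rule $S'(x,y)\leftarrow S(x,y)$. Every rule obtained from an inclusion inherits its label. For concept inclusions, we allow either of two languages.

\paragraph{\DLLite{} Inclusions.}
For each role or inverse role $S$, a unary predicate $E_S$ records that an $S$-edge to an anonymous element has been derived. An inclusion $B\sqsubseteq B'$ gives rules with head $A'(x)$ if $B'=A'$, and with head $E_{S'}(x)$ if $B'=\exists S'$. If $B=A$, there is one such rule, with body $A(x)$. If $B=\exists S$, there are two, with bodies $S(x,y)$ and $E_S(x)$. A role inclusion $S\sqsubseteq S'$ also gives $E_{S'}(x)\leftarrow E_S(x)$ and $E_{S'^-}(x)\leftarrow E_{S^-}(x)$.

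\paragraph{Rule-like Inclusions.}
Here all concept inclusions have the form $B\sqsubseteq A$, where $A$ is a concept name and $B$ is built from concept names and concepts $\exists S$ with $\sqcap$ and qualified existential restrictions. Such an inclusion is a rule with head $A(x)$.

\begin{corollary}\label{cor:obda}
In both languages, it is decidable whether the associated programs of two specifications with regular queries are provenance equivalent. It is also decidable whether an associated program is provenance equivalent to a given proper guarded regular program.
\end{corollary}

A proposed optimization can therefore be checked independently of the data. It may change the ontology, the mappings and the query together.

Restricting attention to sources that satisfy given inclusion dependencies does not change the problem. Every data instance is contained in one that has all facts over a finite domain. That instance satisfies the dependencies, and the tokens of the added facts can be set to $0$.

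\section{Limits of Decidability}\label{sec:limits}

A \emph{path program} has only rules of the forms $A(x)\leftarrow R(x,y),B(y)$ with $R\in\Sch$, and $A(x)\leftarrow B(x)$. Its labels are powers of a single token. Such programs are linear and monadic, and they correspond to inclusions $\exists R.B\sqsubseteq A$ and $B\sqsubseteq A$. The next theorem follows from classical results on weighted automata.

\begin{theorem}\label{thm:undec}
The following problems are undecidable.
\begin{enumerate}
\item[(a)] Given two proper path programs, do they always produce the same set of monomials?
\item[(b)] Given two path programs, not necessarily proper, are they provenance equivalent, with coefficients in $\N\cup\{\infty\}$?
\item[(c)] Given two proper path programs, is the provenance of the first always coefficientwise at most that of the second?
\end{enumerate}
\end{theorem}

Problem~(a) is equivalence over power series with idempotent addition. It is also equivalence under the set-annotated model semantics, which~\cite{BBPT22} adapts from~\cite{CLOPX19} and which replaces every non-zero coefficient by $1$ \cite[Proposition~4]{BBPT22}. So, when exponents are kept, it is the coefficients that make equivalence decidable.

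Unguarded binary recursion leads to a well-known difficulty. Encode context-free grammars without empty or unit productions as chain programs~\cite{Shmueli93}. By Proposition~\ref{prop:char}, two such programs are provenance equivalent exactly when every word has the same number of parse trees in both grammars. Whether this is decidable is a long-standing question in formal language theory; see~\cite{FJKW14}.

\section{Conclusions and Discussion}

For proper programs with guarded recursion and binary transitive closure, equality of infinite provenance on all databases reduces to equality on one database, and it is decidable.

The decision procedures for set semantics summarize a part of a tree-like database by one of finitely many types~\cite{CGKV88,Courcelle91}. With provenance, the effect of such a part on the rest is a nonlinear function of the values that it receives. Dimension and ascending chain arguments are classical for weighted and polynomial automata~\cite{Schutzenberger61,Seidl90,BDSW17,SMK18}, where values are computed in one direction. Lemma~\ref{lem:absorb} makes a dimension argument work in the presence of nonlinear feedback. The evaluation in Lemma~\ref{lem:local} builds on known ideas: provenance computation along tree decompositions~\cite{ABS15}, and the recursive inversion of matrices with off-diagonal blocks of low rank~\cite{MR05}.

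We have no matching lower bounds, and the test instance is far too large for direct use in a system. We have not treated key constraints, query variables that match anonymous elements, or the model-theoretic multiplicities of~\cite{CLOPX19}. Equivalence in a particular semiring may also be coarser than provenance equivalence, and our procedure does not decide it for $\N\cup\{\infty\}$ or for fully idempotent semirings. Natural next targets are guarded existential rules and the nested guarded queries of~\cite{BKR14}.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
We make three changes to each program. All new rules have label~$1$.
\begin{enumerate}
\item Replace each source predicate $R$ by a fresh $R'$, and add $R'(\vec x)\leftarrow R(\vec x)$.
\item Replace each $Q^+$ by a fresh predicate $\bar Q$, and add, with $Q_0$ fresh,
\[
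\bar Q(x,y)\leftarrow Q(x,y),\qquad \bar Q(x,y)\leftarrow Q(x,z),Q_0^+(z,y),\qquad Q_0(x,y)\leftarrow Q(x,y).
\]
\item If $G$ is the goal, add $G_0(\vec x)\leftarrow G(\vec x)$ and make the fresh predicate $G_0$ the goal.
\end{enumerate}
Derivations of the goal before and after these changes correspond bijectively and have the same monomials. Guarded predicates stay guarded, and every cycle of the new dependency graph is a subdivision of a closed walk in the old one. So a guarded regular program stays guarded regular.

Call a non-source predicate \emph{ordinary} unless it is $G_0$ or of the form $Q_0$ or $Q_0^+$. Let $m$ bound the number of ordinary predicates in either program, and put $N=2m+1$. The silent rules still form no cycle. We can therefore give each ordinary predicate a number $\phi(P)\in\{m+1,\dots,2m\}$ that increases strictly from head to body along silent rules between ordinary predicates. Put $\phi=N$ on source predicates, and $\phi=0$ on $G_0$, $Q_0$ and $Q_0^+$. A rule with head predicate $P$, body predicates $P_1,\dots,P_l$ and label $p$ gets the weight
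\[
w=N\deg p+\phi(P_1)+\dots+\phi(P_l)-\phi(P).
\]
Built-in rules have weight $0$. Every rule of the program has positive weight. For the new rules, this follows from $\phi(R)>\phi(R')$, $\phi(Q)>\phi(\bar Q)>0$ and $\phi(G)>0$. Any other rule has a label different from $1$, has at least two body atoms, or is silent, and each case gives $w>0$.

Multiply the label of each rule by $\tau^w$. The resulting program is normal. In a derivation of the goal, the weights telescope to $N$ times the degree of the original monomial. This gives the required substitution. It also bounds the size of a derivation in terms of that degree, because every built-in rule has a child that uses a rule of the program. Hence the coefficients are finite.

For convergence, ground the normal program over the names in $\D$ and in the program. The provenance series of the ground non-source atoms satisfy a polynomial system
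\begin{equation}\label{eq:ground}
Y_j=f_j(\vec Y),
\end{equation}
whose coefficients are polynomials in the tokens. In the equation for $Q_0^+(a,b)$, replace the linear term $Q_0(a,b)$ by the right-hand side of its own equation. Every term of degree at most one in $\vec Y$ then has a coefficient divisible by $\tau$. By the implicit function theorem, the system has a unique solution without constant terms, and this solution converges near $0$. Fixing a small $\tau>0$ gives convergence for the original program.
\end{proof}

We now make expansions precise. An \emph{unfolding} of $\Pi$ is a finite tree of rules and built-in rules. Its root is a rule for the goal. Each node has one child for each non-source body atom, and that child is a rule for the predicate of the atom. Give the nodes disjoint copies of their variables, and identify the arguments of each such atom with those of the head of the corresponding child. We discard the unfolding if this identifies two distinct names.

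The expansion $E$ of the unfolding consists of the multiset of its source atoms, the \emph{answer tuple} in the head of its root, and the product $p_E$ of its labels. Since head variables occur in rule bodies, every variable of $E$ occurs in a source atom. An isomorphism of expansions is a bijective renaming of variables that preserves these three components. Let $\kappa_\Pi(E)$ be the number of unfoldings with expansion isomorphic to $E$.

Write $\D(A)$ for the sum of the tokens of a fact $A$ in $\D$, and put
\[
E(\D,\vec a)=p_E\sum_\alpha\ \prod_{A\in E}\D(\alpha(A)),
\]
where $\alpha$ ranges over the assignments of names to the variables of $E$ that send the answer tuple to $\vec a$. Grouping derivations by their unfoldings gives
\begin{equation}\label{eq:expansions}
\prov_\Pi(\D,\vec a)=\sum_E\kappa_\Pi(E)\,E(\D,\vec a),
\end{equation}
with one term for each isomorphism class.

The \emph{canonical instance} $\D_E$ treats the variables of $E$ as fresh names and gives each occurrence of an atom its own fresh token. Applying~\eqref{eq:expansions} to $\D_E$ shows that $\kappa_\Pi(E)$ is finite when $\Pi$ is proper.

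\begin{claim}\label{cl:canonical}
Let $\Pi_1,\Pi_2$ be proper and $\kappa_{\Pi_1}\ne\kappa_{\Pi_2}$. Then one of the programs has an expansion $E$ such that their provenance differs on $\D_E$ at the answer tuple of $E$.
\end{claim}

\begin{proof}
Put $\kappa=\kappa_{\Pi_1}-\kappa_{\Pi_2}$. Choose $p$ and $l$ such that $\kappa$ is non-zero on some expansion with label $p$ and $l$ atoms. Among these expansions, choose $E$ with the largest number of variables. Let $\vec a$ be its answer tuple, and let $v_1,\dots,v_l$ be the tokens of $\D_E$.

Suppose that $\kappa(E')\neq0$ and that $pv_1\cdots v_l$ occurs in $E'(\D_E,\vec a)$. Then $E'$ has label $p$, and some assignment maps its atoms bijectively onto those of $E$ and its answer tuple to $\vec a$. Every variable of $E$ is then the image of a variable of $E'$. By maximality, the assignment is a bijection between the variables, so $E'$ is isomorphic to $E$.

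By~\eqref{eq:expansions}, the coefficient of $pv_1\cdots v_l$ in the difference of the two series is therefore a positive multiple of $\kappa(E)$. It is not zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Claim~\ref{cl:canonical} shows that (a) implies (b), and \eqref{eq:expansions} gives the converse. In a commutative $\omega$-continuous semiring, the value of an answer is the sum of the values of its derivations~\cite{GKT07}. This sum is determined by the provenance series, so (a) implies (c). Condition~(d) is a special case of~(c). Finally, both series converge near $0$ by Lemma~\ref{lem:normal}. If they agree on all small positive reals, then they have the same coefficients. So (d) implies (a).
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Test Instances}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Take $E$ from Claim~\ref{cl:canonical}, and an unfolding that produces it. Each node of the unfolding has at most $K$ variables, and the nodes containing a given variable of $E$ are connected. We place the variables of $E$ injectively in $\Delta\setminus C$ so that those of each node lie in one bag.

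Place the variables of the root in $\beta(o)$, and proceed downwards. Suppose that the variables of a node lie in $\beta(u)$, and that all bags used so far belong to a finite subtree $T\ni u$. To treat a child, walk from $u$ along the colours $K+1$ and $K+2$, alternately, until the walk leaves $T$. The bag is still $\beta(u)$. Then follow one edge of colour $i$ for each position $i\le K$ that does not hold a variable shared with the child. In the final bag, the shared variables are in place, and the other positions $i\leq K$ hold elements that occur in no bag of $T$. By connectedness, the remaining variables of the child have not been placed yet. Put them at these positions.

Every atom of $E$ now lies in a bag, and the answer tuple lies in $\beta(o)$. Each bag is the bag of infinitely many nodes. So, for large $h$, distinct occurrences of atoms can be assigned distinct annotated facts of $\D_{B_h}$. Setting the tokens of all other facts to $0$ turns provenance over $\D_{B_h}$ into provenance over a copy of $\D_E$. The programs differ there, so they differ on $\D_{B_h}$.
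\end{proof}

\subsection{Local Systems}

This subsection proves Lemma~\ref{lem:local}. Let $k$ be the number of positions.

\paragraph{Branches.}
The \emph{branch} $(u,c)$ is the component of $\TT-u$ that contains $uc$. Its \emph{interior} $I(u,c)$ consists of the elements that occur in a bag of the branch but not in $\beta(u)$. The nodes whose bags contain a given element are connected. Hence the elements of $I(u,c)$ occur in no bag outside the branch. For $v=uc$, we have the disjoint unions
\begin{equation}\label{eq:partition}
\Delta=\beta(v)\ \sqcup\ \bigsqcup_{d\in\Gamma}I(v,d),
\qquad
I(u,c)=\bigl(\beta(v)\setminus\beta(u)\bigr)\ \sqcup\ \bigsqcup_{d\ne c}I(v,d).
\end{equation}

\paragraph{Quantities.}
A \emph{quantity} is a family of power series, one for each finite subtree $T$, in the tokens $t$ and $\xi_v$ with $v\in T$. For $T\subseteq T'$, the series for $T$ must arise from the one for $T'$ by setting the additional tokens to $0$. In particular, all series of a quantity have the same constant term. The provenance of a fact $P(\vec a)$ over the instances $\D_T$ is a quantity, which we also denote by $P(\vec a)$.

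We construct $\sigma_u$ and $\mu_{u,c}$, for all nodes of $\TT$, as vectors of quantities. Coordinates are added in stages, in the same way at all nodes. We ensure the following.
\begin{enumerate}
\item[(S)] Every coordinate of $\sigma_u$ has constant term $0$. It satisfies an equation of the form~\eqref{eq:state} whose right-hand side vanishes at $t=0$.
\item[(M)] Every coordinate of $\mu_{u,c}$ vanishes for each $T$ that is disjoint from the branch $(u,c)$. It satisfies an equation of the form in the first case of~\eqref{eq:message}.
\end{enumerate}
These conditions give a local system. Taking $T=\{u\}$ shows that messages have constant term $0$. Taking constant terms in their equations then gives $F_c(0)=0$. If $u\in T$ and $uc\notin T$, then $T$ is disjoint from the branch $(u,c)$, so $\mu_{u,c}=0$. Hence the series for $T$ satisfy \eqref{eq:state} and \eqref{eq:message}, and by uniqueness they are the solution on $T$. Padding holds by the definition of a quantity.

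Initially, $\sigma_u$ lists the quantities $P(\vec a)$ for all non-source predicates $P$ of $\Pi$, without closures, and all tuples $\vec a$ over $\beta(u)$, indexed by positions. They have constant term $0$ because $\Pi$ is normal. Their equations are supplied in Step~5.

\paragraph{Decompositions.}
A \emph{table} over a finite set $X$ of variables maps each assignment $a\colon X\to\Delta$ to a quantity $f(a)$. Every predicate defines a table over its argument places.

The \emph{pattern} of a partial assignment $a$ at a node $v$ records, for each variable in its domain, either the position of its value in $\beta(v)$ or the colour $d$ such that the value lies in $I(v,d)$. We write $a_d$ for the restriction of $a$ to the variables with values in $I(v,d)$.

A \emph{decomposition of rank $r$} of $f$ consists of vectors $f_{u,c}(b)$ of $r$ quantities, one for each branch $(u,c)$ and each non-empty partial assignment $b$ from $X$ to $I(u,c)$, with the following properties.
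\begin{enumerate}
\item[(D0)] The vector $f_{u,c}(b)$ vanishes for $T$ unless each value of $b$ lies in a bag of $T$.
\item[(D1)] If a total assignment $a$ has pattern $\pi$ at $v$, then
$f(a)=M_\pi\cdot\bigotimes_d f_{v,d}(a_d)$.
\item[(D2)] If $b$ has pattern $\pi$ at $v=uc$, then
$f_{u,c}(b)=M_{c,\pi}\cdot\bigotimes_d f_{v,d}(b_d)$.
\end{enumerate}
The tensor products range over the colours with non-empty restriction, and an empty product is $1$. The entries of the row vector $M_\pi$ and of the matrix $M_{c,\pi}$ are convergent power series evaluated at $t$, $\sigma_v$ and $(\mu_{v,d})_d$. These power series depend only on the subscripts $\pi$ and $c$. Those of $M_{c,\pi}$ do not involve $\mu_{v,c}$.

By (D0), all vectors $f_{u,c}(b)$ vanish when $T$ is disjoint from the branch. This gives the first half of (M) for the messages introduced in Steps 3 and 4.

\paragraph{Step 1: Guarded Predicates.}
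Let $f$ be the table of a guarded predicate $P$. By induction on derivations, $f(a)$ is zero unless all values of $a$ lie in a single bag. Moreover, it vanishes for $T$ unless each value lies in a bag of $T$.

Let $f_{u,c}(b)$ list the quantities $f(a)$ for all extensions $a$ of $b$ that send the remaining variables into $\beta(u)\cap\beta(uc)$. Index the list by positions, and pad it with zeros to length $k^{|X|}$. Then (D0) holds.

For (D1), there are two cases. If all values of $a$ lie in $\beta(v)$, then $f(a)$ is a coordinate of $\sigma_v$. Otherwise some value lies in an interior $I(v,d)$. Then $f(a)$ is zero unless all values lie in $I(v,d)\cup(\beta(v)\cap\beta(vd))$, and in that case it is an entry of $f_{v,d}(a_d)$. The pattern determines which case and which entry apply. The same analysis, applied to each entry of $f_{u,c}(b)$, gives (D2).

\paragraph{Step 2: Sums, Products and Arguments.}
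Let $f$ and $g$ have decompositions of ranks $r$ and $r'$.
\begin{itemize}
\item To multiply $f$ by a label, multiply each $M_\pi$ by that label. The resulting rows vanish at $t=0$.
\item If $f$ and $g$ have the same variables, then concatenating their vectors gives a decomposition of $f+g$ of rank $r+r'$.
\item If $f$ and $g$ have variables $X$ and $X'$, then the vectors $f_{u,c}(b|_X)\otimes g_{u,c}(b|_{X'})$ give a decomposition of rank $rr'$ of their product over $X\cup X'$. Here the vector of an empty restriction is read as $(1,0,\dots,0)$. Properties (D1) and (D2) follow by tensoring the equations for $f$ and $g$. The empty product is the constant table $1$ over no variables.
\item Let $\theta\colon X\to X'\cup C$ be a map whose image contains $X'$. The table $a\mapsto f(a\circ\theta)$ over $X'$ has the vectors $f_{u,c}(b\circ\theta)$, where $b\circ\theta$ is defined on $\theta^{-1}(\operatorname{dom}b)$. Names cause no difficulty, since each has a fixed position in every bag. This handles repeated variables and names in body atoms.
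\item For heads, let $g$ be a table over $X'$ and let $\theta$ be as above. We need the table over $X$ that maps each $a'\circ\theta$ to $g(a')$ and all other assignments to $0$. Its vector at $b$ is $g_{u,c}(b')$ if $b=b'\circ\theta$, and $0$ if $b$ is not of this form. For patterns of the form $\pi'\circ\theta$, use the matrices of $g$ for $\pi'$. For all other patterns, use $0$.
\end{itemize}
Each of these constructions preserves (D0).

\paragraph{Step 3: Projection.}
Let $g(a)=\sum_{e\in\Delta}f(a,x\mapsto e)$. For a possibly empty partial assignment $b$ from $X\setminus\{x\}$ to $I(u,c)$, put
\[
\hat f_{u,c}(b)=\sum_{e\in I(u,c)}f_{u,c}(b,x\mapsto e).
\]
By (D0) and (D1), these sums are finite for each $T$. Append $\hat f_{u,c}(\emptyset)$ to the message $\mu_{u,c}$. For non-empty $b$, let $g_{u,c}(b)$ be the concatenation of $f_{u,c}(b)$ and $\hat f_{u,c}(b)$.

Split the sum over $e$ according to~\eqref{eq:partition}, and apply (D1) or (D2) for $f$. An element $e$ of the bag contributes a term of the required form. The elements $e\in I(v,d)$ all give the same pattern. By multilinearity, their total contribution is obtained by using $\hat f_{v,d}$ as the factor for $d$. This factor is part of a vector of $g$ if the restriction to $I(v,d)$ is non-empty, and part of $\mu_{v,d}$ otherwise. In (D2), only colours $d\ne c$ arise.

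This proves (D1) and (D2) for $g$, with rank $2r$. The same computation for $b=\emptyset$ gives the equation required by (M).

\paragraph{Step 4: Closure.}
Let $f$ be the table of a binary predicate, over $\{x,x'\}$, with a decomposition of rank $r$ whose rows $M_\pi$ vanish at $t=0$. View $f$ as a $\Delta\times\Delta$ matrix. For each $T$, its non-zero entries lie in the finitely many rows and columns of elements in bags of $T$, and they have no constant terms. The closure has the table $f^+=\sum_{l\ge1}f^l=(1-f)^{-1}-1$.

For $I=I(u,c)$, let $U_{u,c}$ be the $I\times r$ matrix with rows $f_{u,c}(x\mapsto e)$, and let $V_{u,c}$ be the $r\times I$ matrix with columns $f_{u,c}(x'\mapsto e)$. Put
\[
W_{u,c}=(1-f[I,I])^{-1},\qquad Y_{u,c}=V_{u,c}W_{u,c}U_{u,c}.
\]
Append the $r^2$ entries of $Y_{u,c}$ to $\mu_{u,c}$. Also append to $\sigma_v$ the entries of all rows $M_\pi$, evaluated at $v$. These entries satisfy (S), because they vanish at $t=0$.

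Fix $v$, and let $J$ be either $\Delta$ or $I(u,c)$ with $v=uc$. By~\eqref{eq:partition}, $J$ consists of a part of $\beta(v)$ and of interiors $I(v,d)$, where $d\ne c$ in the second case. With respect to this partition, form the block diagonal matrices
\[
\mathsf U=\diag(1,(U_{v,d})_d),\quad
\mathsf V=\diag(1,(V_{v,d})_d),\quad
\mathsf W=\diag(1,(W_{v,d})_d),\quad
\mathsf Y=\diag(1,(Y_{v,d})_d).
\]
Let $\mathsf D$ be the block diagonal matrix with blocks $0$ and $f[I(v,d),I(v,d)]$. Then $\mathsf W=(1-\mathsf D)^{-1}$ and $\mathsf Y=\mathsf{VWU}$.

Apply (D1) to the pairs that do not lie in one common interior. This gives
\[
f[J,J]=\mathsf D+\mathsf{UMV},
\]
where each entry of $\mathsf M$ is $0$ or one of the new coordinates of $\sigma_v$. Expanding the geometric series yields
\begin{equation}\label{eq:woodbury}
(1-f[J,J])^{-1}=\mathsf W+(\mathsf{WU})\,\mathsf N\,(\mathsf{VW}),
\qquad \mathsf N=\mathsf M(1-\mathsf{YM})^{-1}.
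\end{equation}
The entries of $\mathsf N$ are convergent power series in $\sigma_v$ and in the messages $\mu_{v,d}$ for the colours $d$ that occur in $J$.

If $J=I(u,c)$, then (D2) gives $U_{u,c}=\mathsf{UA}$ and $V_{u,c}=\mathsf{BV}$, where $\mathsf A$ and $\mathsf B$ are assembled from the matrices $M_{c,\pi}$. Together with~\eqref{eq:woodbury}, this gives
\begin{align}
W_{u,c}U_{u,c}&=(\mathsf{WU})(1+\mathsf{NY})\mathsf A,
&V_{u,c}W_{u,c}&=\mathsf B(1+\mathsf{YN})(\mathsf{VW}),\label{eq:rows}\\
Y_{u,c}&=\mathsf{BY}(1+\mathsf{NY})\mathsf A.\label{eq:loop}
\end{align}
None of $\mathsf A,\mathsf B,\mathsf N,\mathsf Y$ involves $\mu_{v,c}$ here. Thus \eqref{eq:loop} is the equation required by (M).

Let $\lambda_e$ be row $e$ of $W_{u,c}U_{u,c}$, and let $\gamma_{e'}$ be column $e'$ of $V_{u,c}W_{u,c}$. Define
\begin{gather*}
f^+_{u,c}(x\mapsto e)=\lambda_e,\qquad f^+_{u,c}(x'\mapsto e')=\gamma_{e'},\\
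f^+_{u,c}(x\mapsto e,\,x'\mapsto e')=\bigl((W_{u,c}-1)[e,e'],\ \lambda_e\otimes\gamma_{e'}\bigr),
\end{gather*}
padded with zeros to length $r^2+1$.

Row $e$ of $\mathsf{WU}$ is a unit vector if $e\in\beta(v)$. If $e\in I(v,d)$, it is $f^+_{v,d}(x\mapsto e)$, placed in block $d$. The columns of $\mathsf{VW}$ have the corresponding description. So \eqref{eq:woodbury} for $J=\Delta$ gives (D1). Likewise, \eqref{eq:woodbury} for $J=I(u,c)$ and \eqref{eq:rows} give (D2). When $e$ and $e'$ lie in the same interior $I(v,d)$, these expressions are linear in $f^+_{v,d}(x\mapsto e,x'\mapsto e')$, because that vector contains the tensor product of the row and the column.

Finally, suppose that $e$ lies in no bag of $T$. Then row and column $e$ of $W_{u,c}-1$ vanish, as do row $e$ of $U_{u,c}$ and column $e$ of $V_{u,c}$. This gives (D0).

\paragraph{Step 5: Assembly.}
Step~1 gives decompositions for all guarded predicates. The remaining non-source predicates induce an acyclic part of the dependency graph, and we treat them bottom-up. The table of a predicate is the sum, over its rules, of the label times the projected product of the body atoms, with the arguments arranged as in the head. Steps 2 and 3 give a decomposition of this expression once the body atoms have one.

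Consider a closure atom $Q_0^+$. The table of $Q_0$ is a label times the table of a predicate $Q$. If $Q$ is guarded, it has a decomposition by Step~1. If not, then $Q_0$ is unguarded too, so $Q$ has been treated earlier. In both cases, Step~2 gives a decomposition of $Q_0$ whose rows vanish at $t=0$, and Step~4 applies.

It remains to give equations for the initial coordinates of $\sigma_v$. Let $P$ be a non-source predicate, guarded or not, other than the copies $R'$. All atoms in its rules now have decompositions. So the sum over its rules has a decomposition whose rows $M_\pi$ vanish at $t=0$. For a tuple $\vec a$ over $\beta(v)$, property (D1) reads $P(\vec a)=M_\pi$. This is the equation required by (S).

For a copy $R'$ with label $p$ and a tuple $\vec\imath$ of positions, append a coordinate $\mu^{R,\vec\imath}_{u,c}$ to $\mu_{u,c}$. It is the sum of the tokens of the fact $R([u,\vec\imath\,])$ that belong to nodes of the branch $(u,c)$. It is $0$ if $c$ occurs in $\vec\imath$. Otherwise it equals $\xi_{v,R,\vec\imath}+\sum_{d\ne c}\mu^{R,\vec\imath}_{v,d}$, where $v=uc$. So (M) holds, and (S) follows from
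\[
R'([u,\vec\imath\,])=p\cdot\Bigl(\xi_{u,R,\vec\imath}+\sum_{d\in\Gamma}\mu^{R,\vec\imath}_{u,d}\Bigr).
\]

\paragraph{The Width.}
The ranks in Step~1 and the number of coordinates $\mu^{R,\vec\imath}$ are at most $2^{\poly(s)}$. We perform polynomially many operations from Steps 2--4. Each turns a bound $r\ge2$ on the ranks into at most $r^2+1$, and each adds at most $r^2$ message coordinates. So the width is $2^{2^{\poly(s)}}$.

For programs obtained from frontier-guarded ones, Step~4 is not used. Apart from the copying rules for the sources and the goal, every body is a product of tables from Step~1. All ranks, and hence the width, are then $2^{\poly(s)}$. This completes the proof of Lemma~\ref{lem:local}.\qed

\subsection{Stabilization}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
By the implicit function theorem, there are $\delta,\eta>0$ with the following property. On every subtree of $T'$, and for every weighting of sup-norm below $\eta$, the series solution converges and gives the only numerical solution of sup-norm below $\delta$. We call these weightings small.

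We use an \emph{exchange principle}. Suppose that two subtrees of $T'$ with small weightings contain an edge $e$ and have the same interface at $e$. Join one side of $e$ from the first tree to the other side from the second. The equations on the two sides communicate only through $t$ and the two messages on $e$. So the corresponding parts of the two solutions form a solution on the joined tree. It has norm below $\delta$, and hence it is the solution for the joined weighting.

Write a weighting of $T$ as $w=(w_0,w_1,\dots,w_r)$. Here $w_i$ covers $T\cap H_i$ for $i\ge1$, and $w_0$ covers $t$ and the remaining nodes. Write a weighting of $T'$ as $(w,\varepsilon_1,\dots,\varepsilon_r)$, where $\varepsilon_i$ covers $(T'\setminus T)\cap H_i$. Put $\Phi_i=\Phi_{T_i,e_i}$, a function of $(w,\varepsilon_i)$. By padding, $\Phi_i(w,0)=\Phi_{T,e_i}(w)$.

\emph{Absorbing one extension.}
The generic rank of an analytic map is attained on a dense open set. So we can choose a small $w^*$ at which each $\Phi_i(\cdot,0)$ has rank $k_i=\rk(T,e_i)$. Near $(w^*,0)$, the rank of $\Phi_i$ is at least $k_i$, and by hypothesis it is at most $k_i$. By the constant rank theorem, $\Phi_i$ maps a neighbourhood of $(w^*,0)$ onto a complex manifold of dimension $k_i$. The map $\Phi_i(\cdot,0)$ is a submersion into this manifold at $w^*$.

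Choose $k_i$ coordinates of $w$ on which its derivative is invertible, and solve for these coordinates while keeping the others fixed. The implicit function theorem gives an analytic map $g_i$ near $(w^*,0)$ with
\[
\Phi_i(g_i(w,\varepsilon_i),0)=\Phi_i(w,\varepsilon_i),\qquad g_i(w,0)=w.
\]
Let $\rho_i(w,\varepsilon_i)$ be component $i$ of $g_i(w,\varepsilon_i)$. Write $w[i:=y]$ for $w$ with component $i$ replaced by $y$. Apply the exchange principle, taking the side $H_i$ from $T$ with weighting $g_i(w,\varepsilon_i)$ and the other side from $T_i$ with weighting $(w,\varepsilon_i)$. We obtain
\begin{equation}\label{eq:one}
\Phi_i\bigl(w[i:=\rho_i(w,\varepsilon_i)],\,0\bigr)=\Phi_i(w,\varepsilon_i),\qquad \rho_i(w,0)=w_i.
\end{equation}

\emph{Absorbing all extensions.}
For $(w,\varepsilon)$ near $(w^*,0)$, consider the following equations in $w'$:
\[
w_0'=w_0,\qquad w_i'=\rho_i\bigl(w'[i:=w_i],\,\varepsilon_i\bigr)\quad(1\le i\le r).
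\]
At $\varepsilon=0$, the right-hand sides are $w_0,\dots,w_r$, independently of $w'$. So the implicit function theorem gives an analytic solution $w'=\rho(w,\varepsilon)$ on a neighbourhood of $(w^*,0)$, with $\rho(w,0)=w$. Shrink the neighbourhood so that all weightings involved are small. Applying~\eqref{eq:one} to $w'[i:=w_i]$ gives
\[
\Phi_i(w',0)=\Phi_i\bigl(w'[i:=w_i],\,\varepsilon_i\bigr)\quad(1\le i\le r).
\]

Now start from $T$ with weighting $w'$. For $i=1,\dots,r$ in turn, exchange the side $H_i$ for that of $T_i$ with weighting $(w'[i:=w_i],\varepsilon_i)$. This installs the weights $(w_i,\varepsilon_i)$ on $T'\cap H_i$. It changes neither the interface at $e_i$ nor any unknown at a node outside $H_i$. Since the $H_j$ are disjoint, each $e_j$ either equals $e_i$ or has both ends outside $H_i$. So all interfaces are preserved, and the next exchange is possible.

The process ends with $T'$ and the weighting $(w,\varepsilon)$. Hence $\rho$ has the required properties.
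\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
For a colour $c$, put $e_c=\{o,oc\}$. Let $T_c(a,b)$ consist of the nodes on the $o$-side of $e_c$ within distance $a$ of $o$, and the nodes on the other side within distance $b$ of $oc$. In particular, $T_c(j+1,j)=B_{j+1}$. Put
\[
r_c(a,b)=\rk(T_c(a,b),e_c).
\]
This number is non-decreasing in $a$ and in $b$. It is also symmetric in $a$ and $b$, because a colour-preserving automorphism of $\TT$ swaps $o$ and $oc$, and all nodes have the same equations.

Call $j$ \emph{stable} if $r_c(j,j)=r_c(j+1,j+1)$ for all $c$. The sum $\sum_cr_c(j,j)$ is non-decreasing and can grow at most $2n|\Gamma|$ times. So some $j\le2n|\Gamma|$ is stable.

Let $j$ be stable. We show that $j+1$ is stable.

First apply Lemma~\ref{lem:absorb} with $T=B_{j+1}$, $T'=B_{j+2}$, all the edges $e_c$, and their sides that do not contain $o$. The intermediate tree for $c$ is $T_c(j+1,j+1)$. The rank hypothesis holds because
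\[
r_c(j,j)\le r_c(j+1,j)\le r_c(j+1,j+1)=r_c(j,j).
\]
On a non-empty open set, the lemma gives
\begin{equation}\label{eq:factor}
\Phi_{B_{j+2},e_c}=\Phi_{B_{j+1},e_c}\circ\rho\quad(c\in\Gamma),
\qquad
\sigma_o^{B_{j+2}}=\sigma_o^{B_{j+1}}\circ\rho,
\end{equation}
where the superscripts name the tree. The generic rank is attained on every non-empty open set. So the chain rule gives $r_c(j+2,j+1)\le r_c(j+1,j)$. By monotonicity and symmetry,
\[
r_c(j+2,j+1)=r_c(j+1,j+2)=r_c(j+1,j+1).
\]

Next fix $c$. Apply Lemma~\ref{lem:absorb} with $T=T_c(j+1,j+1)$, $T'=T_c(j+2,j+2)$, the edge $e_c$ taken twice, and its two sides. The last display is the rank hypothesis. The chain rule now gives $r_c(j+2,j+2)\le r_c(j+1,j+1)$. Hence $j+1$ is stable.

It follows that every $j\ge2n|\Gamma|$ is stable, so \eqref{eq:factor} holds for each such $j$. If a linear form in $\sigma_o$ vanishes on $B_{j+1}$, then it vanishes on a non-empty open set of small weightings of $B_{j+2}$. By the identity theorem, it is the zero series on $B_{j+2}$. Starting from $B_h$, induction gives the statement for all larger balls. Padding gives it for all finite subtrees that contain $o$.
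\end{proof}

\subsection{The Decision Procedure}

We use the following result of Balaji, Clemente, Nosan, Shirmohammadi and Worrell~\cite[Theorem~2]{BCNSW23}. Consider a system $Y_j=f_j$ with $f_j\in\mathbb Z[\vec X][\vec Y]$, in which the coefficients of the monomials of degree at most one in $\vec Y$ have no constant term. Such a system has a unique solution in power series without constant terms. Deciding whether the first component of this solution is zero is in $\mathrm{coRP}^{\mathrm{PP}}$, and hence in \textsc{PSpace}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The substitution in Lemma~\ref{lem:normal} is injective on series. So, on each instance, the programs agree exactly when their normal forms do. Rename the non-source predicates of the two normal forms apart, and let $\Pi$ be their union. It is normal and guarded regular, and we may take $K=\max(3,s)$.

Let $n$ be the computable bound on the width given by Lemma~\ref{lem:local}, and put $h=2n(K+2)+1$. For each tuple $\vec a$ over $\beta(o)$, the difference of the two goal series at $\vec a$ is a linear form in $\sigma_o$. If all these forms vanish on $B_h$, then they vanish on all balls by Theorem~\ref{thm:stable}. The programs are then provenance equivalent by Lemma~\ref{lem:tree}. The converse is immediate.

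To carry out the test, ground $\Pi$ over $\D_{B_h}$ as in~\eqref{eq:ground}. The ball has at most $(K+2)^{h+1}$ nodes, so the system has size $2^{h\cdot\poly(s)}$. For each $\vec a$, add a first equation $Y_0=\tau\,(Y_{G_1(\vec a)}-Y_{G_2(\vec a)})$, where $G_1,G_2$ are the two goals. The system has the form required above. Whether $Y_0=0$ can therefore be decided in space $2^{h\cdot\poly(s)}$. This is triply exponential in $s$ in general, and doubly exponential for frontier-guarded programs.
\end{proof}

\section{Proofs for Section~\ref{sec:obda}}

\begin{proof}[Proof of Corollary~\ref{cor:obda}]
Unary predicates are guarded, and the query adds no cycles. So the only cycles of an associated program that can lack a guarded predicate come from the binary rules for role inclusions. We move this recursion into nullary predicates.

For each role name $R$, let the mappings for $R$ define a fresh predicate $R_{\ex{map}}$ instead. Delete the binary rules for role inclusions. For each role name $R$ and each role or inverse role $S$, introduce a nullary predicate $N_{R,S}$.

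Read each role inclusion $(S\sqsubseteq S',p)$ both as written and as $(S^-\sqsubseteq S'^-,p)$. For each reading $(S_1\sqsubseteq S_2,p)$ and each $R$, add the rule $(N_{R,S_2}\leftarrow N_{R,S_1},\,p)$. If $S_1=R$, also add a rule with head $N_{R,S_2}$, empty body and label $p$. Finally, add the following rules with label $1$:
\[
R(x,y)\leftarrow R_{\ex{map}}(x,y),\qquad S(x,y)\leftarrow N_{R,S},\,R_{\ex{map}}(x,y).
\]

In the associated program, a derivation of a role fact consists of a mapping application that yields some $R(a,b)$, followed by a chain of role inclusions. Track the orientation of the pair $(a,b)$ along the chain. Each step then uses exactly one of the two readings of its inclusion. So the non-empty chains that lead from $R(a,b)$ to $S(a,b)$ correspond bijectively to the derivations of $N_{R,S}$, with the same monomials. Hence provenance is unchanged.

Every cycle of the new program consists of unary or nullary predicates, and its rules carry labels of inclusions. So the program is proper and guarded regular, and Theorem~\ref{thm:main} applies.
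\end{proof}

\section{Proofs for Section~\ref{sec:limits}}

We use two results on weighted finite automata. It is undecidable whether two automata over $(\N\cup\{\infty\},\min,+)$ compute the same function on words~\cite{Krob94}. It is also undecidable whether two automata over $(\N,+,\times)$ compute functions with $f_1(w)\le f_2(w)$ for all words $w$~\cite[Chapter~VI]{Eilenberg74}.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Take a binary source predicate $R_a$ for each letter $a$, a unary source predicate $\ex{End}$, a predicate $A_q$ for each state $q$, and a goal $G$. An initial state $q$, a transition from $q$ to $q'$ on $a$, and a final state $q$ give, respectively, the rules
\[
G(x)\leftarrow A_q(x),\qquad A_q(x)\leftarrow R_a(x,y),A_{q'}(y),\qquad A_q(x)\leftarrow\ex{End}(x).
\]
Unfoldings correspond to accepting runs. The expansion of a run on $w$ is the path that spells $w$ and has $\ex{End}$ at its last element. On the canonical instance of this path, at its first element, only the runs on $w$ contribute.

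(a) Given an automaton over $(\N\cup\{\infty\},\min,+)$ that computes $f$, label each rule with $t^{j+1}$, where $j<\infty$ is the corresponding weight. Add the rule $(G(x)\leftarrow G(x),\,t)$. The program is proper. The path for $w$ occurs as an expansion with label $t^j$ exactly when $j\ge f(w)+|w|+2$.

If two automata compute the same function, then their programs have the same set of expansions. By~\eqref{eq:expansions}, they always produce the same set of monomials. If the functions differ at $w$, then the canonical instance of the path for $w$ separates the two sets of monomials.

(b) Add the silent rule $G(x)\leftarrow G(x)$ to the programs from~(a). Every non-zero coefficient becomes $\infty$. Provenance equivalence then coincides with equality of the sets of monomials.

(c) Given an automaton over $(\N,+,\times)$ that computes $f$, take $j$ copies of each rule of weight $j$, all with label $t$. The path for $w$ is then produced by exactly $f(w)$ unfoldings, each with label $t^{|w|+2}$. By~\eqref{eq:expansions}, $f_1\le f_2$ implies coefficientwise containment on all instances. The canonical instances of the paths give the converse.
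\end{proof}

\end{document}
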